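# A sharp lower bound for the bias of non-negative covariance estimators of Mann-Whitney effects

Claude

*Autonomous unpublished manuscript*

## Abstract

For two independent samples, the variance of the Mann-Whitney statistic has an estimator that is unbiased and never negative (Brunner and Konietschke, 2024), whereas the expectation of the DeLong estimator can be up to twice the true variance. We determine how far this improvement extends to the covariance matrix of the relative effects of $a$ independent samples of sizes $n_i\ge2$. For $a\le3$, an unbiased positive semidefinite estimator exists. For $a\ge4$, every positive semidefinite estimator that is never biased downwards has, for some contrast and some distributions, an expectation of at least twice the true variance. Thus the worst-case relative bias of the DeLong estimator cannot be reduced at all. This holds for all sample sizes, for continuous distributions as well as on a three-point scale. The factor 2 is also optimal for three or more correlated areas under ROC curves, and for every family of pairwise comparisons whose graph is not a disjoint union of stars. Finally, we consider all pairwise comparisons on a scale with $q\ge3$ categories, with sample sizes growing at comparable rates. The optimal factor tends to 2 on every open set of distributions if $a>q$, and to 1 near almost every distribution if $a\le q$.

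## 1 Introduction

The Mann-Whitney effect $\theta=P(X_1<X_2)+\frac12P(X_1=X_2)$ compares two independent observations without assumptions on their distributions. Bamber (1975) gave an unbiased estimator of the variance of its rank estimator $\hat\theta$. Brunner and Konietschke (2024) expressed Bamber's estimator through placements, showed that it is non-negative with or without ties, and recommended it in place of the biased estimator of DeLong et al. (1988).

Many designs involve several Mann-Whitney statistics at once. DeLong et al. were concerned with several diagnostic markers observed on the same subjects. Estimators of the same construction are used for relative effects in one-way and factorial designs (Konietschke et al., 2012; Brunner et al., 2017). In these problems a covariance matrix is estimated. The estimate must be positive semidefinite if no linear combination is to receive a negative variance.

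Two general facts are known. Estimators of jackknife type, such as DeLong's, count the second-order part of the variance twice (cf. Efron and Stein, 1981). Unbiased variance estimators of general $U$-statistics can be negative (Wang and Lindsay, 2014) and are then truncated, as in Le Minh (2026). The conflict between unbiasedness and non-negativity has been studied for quadratic estimators of variance components by LaMotte (1973) and Hartung (1981), and McCullagh (2000) proved a related impossibility result for resampling of two-way arrays. We are not aware of a bound on the bias of *arbitrary* positive semidefinite covariance estimators for Mann-Whitney statistics.

Our aim is to give such a bound and to show that it is attained. For relative effects, the result of Brunner and Konietschke extends to three samples. From four samples on, the smallest possible worst-case factor between expected and true covariance matrix is exactly 2, the factor of the DeLong estimator, for all $n_i\ge2$.

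Sect. 2 introduces the model and the estimators. Sect. 3 derives the inequality behind the lower bound and states the main results. Known estimators are compared in Sect. 4, an example is worked out in Sect. 5, and Sect. 6 discusses what remains open. The remaining proofs are in the Appendix.

## 2 Statistical model and notations

### 2.1 Vectors of Mann-Whitney statistics

Let $X_{ik}\sim F_i$, $k=1,\dots,n_i$, $i=1,\dots,a$, be independent, where $a\ge2$, all $n_i\ge2$, and $N=\sum n_i$. Put $c(x,y)=1,\frac12,0$ for $x<y$, $x=y$, $x>y$. We use the normalized distribution functions $F_i(x)=E\,c(X_{i1},x)$ and their empirical versions $\hat F_i$, so that $n_j\hat F_j(X_{ik})$ is the placement of $X_{ik}$ in sample $j$. Let
$$\hat\theta_{ij}=\frac1{n_in_j}\sum_{k,\ell}c(X_{ik},X_{j\ell})=1-\hat\theta_{ji}.$$
Three vectors $T$ are considered.

* **(R) Relative effects.** $T=\hat p=(\hat p_1,\dots,\hat p_a)'$, where $\hat p_i=\sum_jw_j\hat\theta_{ji}$ with fixed weights $w_j>0$, $\sum w_j=1$. Ranks correspond to $w_j=n_j/N$ and pseudo-ranks to $w_j=1/a$.
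* **(P) Pairwise comparisons.** $T$ consists of the $\hat\theta_{ij}$, $i<j$, for which $\{i,j\}$ is an edge of a given graph with at least one edge.
* **(M) Several markers.** Here $a=2$, the observations are vectors in $\mathbb R^d$, and $T$ consists of the Mann-Whitney statistics of the $d$ coordinates.

Up to an additive constant, each of these has the form
$$T=\sum_{i<j}\frac1{n_in_j}\sum_{k,\ell}h_{ij}(X_{ik},X_{j\ell})\tag{2.1}$$
with bounded vector-valued kernels. We put $h_{ji}(y,x)=h_{ij}(x,y)$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite.

### 2.2 The covariance matrix and its estimators

The material of this subsection is standard. Following Hoeffding (1948), write
$$h_{ij}(x,y)=Eh_{ij}+\phi_{ij}(x)+\phi_{ji}(y)+\rho_{ij}(x,y),$$
where the $\phi$'s have mean zero and $\rho_{ij}$ has mean zero in each argument. The variables $\rho_{ij}(X_{ik},X_{j\ell})$, $i<j$, are uncorrelated with each other and with functions of a single observation. With $\psi_i=\sum_{j\ne i}\phi_{ij}$, this gives
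$$V=\operatorname{Cov}(T)=\Sigma+\Gamma,\qquad \Sigma=\sum_i\frac{\operatorname{Cov}(\psi_i)}{n_i},\qquad\Gamma=\sum_{i<j}\frac{\operatorname{Cov}(\rho_{ij})}{n_in_j}.$$

Let $Y_{ik}=\sum_{j\ne i}n_j^{-1}\sum_\ell h_{ij}(X_{ik},X_{j\ell})$. The DeLong estimator is
$$\hat V_{DL}=\sum_i\frac1{n_i(n_i-1)}\sum_k(Y_{ik}-\bar Y_{i\cdot})(Y_{ik}-\bar Y_{i\cdot})'.\tag{2.2}$$
Further, let $e^{ij}_{k\ell}$ be the entries of the array $h_{ij}(X_{ik},X_{j\ell})$ after centering its rows and columns, and put
$$\hat\Gamma_{ij}=\frac{\sum_{k,\ell}e^{ij}_{k\ell}(e^{ij}_{k\ell})'}{n_i(n_i-1)n_j(n_j-1)},\qquad\hat\Gamma=\sum_{i<j}\hat\Gamma_{ij},\qquad\hat V_N=\hat V_{DL}-\hat\Gamma .$$
For a fixed vector $z$, the estimators belonging to $z'T$ are $z'\hat V_{DL}z$ and $z'\hat V_Nz$.

**Lemma 2.1.** *$E(\hat V_N)=V$ and $E(\hat V_{DL})=\Sigma+2\Gamma$. In particular, $V\le E(\hat V_{DL})\le2V$.*

*Proof.* The $i$-th term of (2.2) has expectation
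$$\frac{\operatorname{Cov}(Y_{i1}-Y_{i2})}{2n_i}=\frac{\operatorname{Cov}(\psi_i)}{n_i}+\sum_{j\ne i}\frac{\operatorname{Cov}(\rho_{ij})}{n_in_j}.$$
Centering rows and columns removes everything except $\rho_{ij}$ and is an orthogonal projection of rank $(n_i-1)(n_j-1)$. Hence $E(\hat\Gamma)=\Gamma$. ∎

## 3 Derivation of the smallest possible bias

### 3.1 Notations and basic results

An estimator $\hat W$ of $V$ is called *non-negative* if all its values are positive semidefinite. It need not be based on ranks and may be randomized. Its *bias factor* in a model $\mathcal F$ is the infimum of $\lambda_2/\lambda_1$ over all constants $0<\lambda_1\le\lambda_2$ such that
$$\lambda_1V\le E(\hat W)\le\lambda_2V\qquad\text{for all }(F_1,\dots,F_a)\in\mathcal F .\tag{3.1}$$
It is infinite if there are no such constants. By rescaling one may take $\lambda_1=1$, which means that no variance is underestimated on average.

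Let $\kappa(\mathcal F)$ be the infimum of the bias factors of all non-negative estimators. Lemma 2.1 gives $1\le\kappa(\mathcal F)\le2$.

The cases with $\kappa=1$ will follow from a sign condition. Consider a scalar statistic $\sum_{i<j}b_{ij}\hat\theta_{ij}$ and put $b_{ji}=-b_{ij}$, $b_{ii}=0$. Call sample $i$ *one-sided* if $b_{i1},\dots,b_{ia}$ are all $\ge0$ or all $\le0$.

**Lemma 3.1.** *Let $\nu_{ij}\in\{0,1,2\}$ be the number of one-sided samples among $i$ and $j$. For all data,*
$$\hat V_{DL}\ge\sum_{i<j}\nu_{ij}\hat\Gamma_{ij}.$$
*Hence $\hat V_N\ge0$ if every pair with $b_{ij}\ne0$ contains a one-sided sample.*

The proof is in Sect. 7.1.

### 3.2 An inequality between three variance estimates

The lower bound comes from a small submodel. Let $\xi_1,\dots,\xi_m$ and $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with success probabilities $u$ and $v$ in $(0,1)$, respectively. The data $\mathcal D$ consist of these variables and, possibly, of independent noise whose distribution does not depend on $(u,v)$. Let
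$$S=(\bar\xi,\ \bar\eta,\ \bar\xi\bar\eta)',\qquad z=(-v,-u,1)',\qquad\omega=u(1-u)v(1-v).$$
Then $z'S=(\bar\xi-u)(\bar\eta-v)-uv$ has variance $\omega/(mn)$.

Let $\hat W$ be a non-negative estimator of $\operatorname{Cov}(S)$ with finite expectation $M=M(u,v)$. The ratios of expected to true variance for $\bar\xi$, $\bar\eta$ and $z'S$ are
$$r_1=\frac{mM_{11}}{u(1-u)},\qquad r_2=\frac{nM_{22}}{v(1-v)},\qquad r_3=\frac{mn\,z'Mz}{\omega}.$$

As in the classical minimax theory of the binomial distribution (Lehmann and Casella, 1998, Ch. 5), we use beta priors. Let $u,v$ be independent and $\mathrm{Beta}(\varepsilon,\varepsilon)$ distributed. Given $\mathcal D$, they are independent beta variables with parameter sums $m+2\varepsilon$ and $n+2\varepsilon$. A $\mathrm{Beta}(s,t)$ variable $B$ satisfies $\operatorname{Var}(B)=E[B(1-B)]/(s+t)$. With $\bar z=E(z\mid\mathcal D)$ we obtain
$$\begin{aligned}E(z'\hat Wz\mid\mathcal D)&=\bar z'\hat W\bar z+\hat W_{11}\operatorname{Var}(v\mid\mathcal D)+\hat W_{22}\operatorname{Var}(u\mid\mathcal D)\\&\ge\hat W_{11}\frac{E[v(1-v)\mid\mathcal D]}{n+2\varepsilon}+\hat W_{22}\frac{E[u(1-u)\mid\mathcal D]}{m+2\varepsilon},\end{aligned}$$
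because $\bar z'\hat W\bar z\ge0$.

Now take expectations. All terms are non-negative, and the prior density is proportional to $\omega^{\varepsilon-1}$. Multiplying by $mn$ gives
$$\iint r_3\,\omega^\varepsilon\,du\,dv\ \ge\ \frac n{n+2\varepsilon}\iint r_1\,\omega^\varepsilon\,du\,dv+\frac m{m+2\varepsilon}\iint r_2\,\omega^\varepsilon\,du\,dv .$$
Monotone convergence as $\varepsilon\downarrow0$ proves the following result.

**Proposition 3.2.** *For all $m,n$ and every non-negative estimator with finite expectation,*
$$\int_0^1\!\!\int_0^1r_3\,du\,dv\ \ge\ \int_0^1\!\!\int_0^1(r_1+r_2)\,du\,dv.\tag{3.2}$$
*In particular, (3.1) implies $\lambda_2\ge2\lambda_1$ in this submodel.*

### 3.3 Main results

**Theorem 3.3.** *Let $n_1,\dots,n_a\ge2$ be arbitrary. Let $\mathcal F$ be the model of all distributions, of all continuous distributions, or of all distributions on $\{1,2,3\}$. In case (M), these restrictions apply to each coordinate.*

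1. *In case (R), $\kappa(\mathcal F)=1$ if $a\le3$, and $\kappa(\mathcal F)=2$ if $a\ge4$.*
2. *In case (P), $\kappa(\mathcal F)=1$ if the graph is a disjoint union of stars, that is, if every edge has an endpoint of degree one. For every other graph, $\kappa(\mathcal F)=2$.*
3. *In case (M), $\kappa(\mathcal F)=2$ if $d\ge3$.*

*In the listed cases with $\kappa=1$, the unbiased estimator $\hat V_N$ is non-negative. In those with $\kappa=2$, the estimator $\hat V_{DL}$ attains the bound.*

**Remarks.**

1. For $a=2$ both samples are one-sided. Lemma 3.1 therefore sharpens the non-negativity theorem of Brunner and Konietschke (2024) to $\hat V_N\ge\frac12\hat V_{DL}$. Equality holds for their example $\{1,1,2,2,3\}$, $\{3,4,4,4,5\}$, where the two estimates are $0.0004$ and $0.0008$.
2. Statement 2 gives $\kappa=1$ for comparisons of any number of treatments with one control. It gives $\kappa=2$ for all pairs among three samples, and for successive comparisons of four samples.
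3. One estimator is optimal in all cases of the theorem. Let $\hat t$ be the largest $t\in[0,1]$ with $\hat V_{DL}-t\hat\Gamma\ge0$, and put
$$\hat V_*=\hat V_{DL}-\hat t\,\hat\Gamma .$$
It lies between $\hat V_N$ and $\hat V_{DL}$ and equals $\hat V_N$ whenever $\hat V_N\ge0$.

For two markers, and for hypothesis matrices in factorial designs, we can decide whether unbiasedness is possible.

**Proposition 3.4.** *Consider the model of all distributions.*

1. *In case (M) with $d=2$, there is no non-negative unbiased estimator of $V$, whatever the sample sizes $n_1,n_2\ge2$.*
2. *Let $w_j=1/a$ and let $C$ be a matrix with $a$ columns. Then $\operatorname{Cov}(C\hat p)$ has a non-negative unbiased estimator for every choice of $n_1,\dots,n_a\ge2$ if and only if $C$ has at most three different columns.*

The lower bounds in Theorem 3.3 use distributions with different supports. The next result shows that the factor 2 is not confined to such distributions. On a scale $\{1,\dots,q\}$, let $f$ collect the first $q-1$ cell probabilities of each sample. Let $\Theta\subset\mathbb R^{a(q-1)}$ be the open set on which all $aq$ cell probabilities are positive.

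**Theorem 3.5.** *Let $T$ consist of all $\hat\theta_{ij}$, $i<j$. Fix $a$ and $q\ge3$, and let $N\to\infty$ with $N/n_i\le N_0<\infty$.*

1. *If $a\le q$, Lebesgue-almost every $f\in\Theta$ has a neighbourhood on which the bias factor of $\hat V_*$ is $1+O(e^{-\gamma N})$ for some $\gamma>0$.*
2. *If $a>q$, then for every non-empty open set $U\subset\Theta$ there is a constant $K=K(U,N_0)$ such that*
$$2-K/N\le\kappa(U)\le2 .$$
*Moreover, $\hat V_N$ has a negative eigenvalue for every data set in which each sample contains all $q$ categories.*

In Statement 2, $U$ may be an arbitrarily small fixed neighbourhood of a point with $F_1=\dots=F_a$.

## 4 Comparison with estimators from the literature

### Bamber estimator

For two samples, let $Q_1^2,Q_2^2$ be the sums of squares of the centered placements, and let $Q_3^2=\sum_{k,\ell}[c(X_{1k},X_{2\ell})-\hat\theta]^2$. The numerator of $\hat\Gamma$ is $Q_3^2-Q_1^2/n_2-Q_2^2/n_1$. Thus
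$$\hat V_N=\frac{Q_1^2+Q_2^2-Q_3^2}{n_1(n_1-1)n_2(n_2-1)},$$
which is Bamber's estimator in the form of Brunner and Konietschke (2024). For $a\ge4$ one might repair $\hat V_N$ by setting its negative eigenvalues to zero. By Theorem 3.3, neither this nor any other repair has a bias factor below 2.

### DeLong estimator

In case (M), (2.2) is the estimator of DeLong et al. (1988). In case (R) with $w_j=1/a$ it is, up to the scaling by $N$, that of Brunner et al. (2017). Brunner and Konietschke (2024, Sect. 4) state that its two-sample bias may have either sign when ties occur. By Lemma 2.1 the bias equals $\Gamma$, so it is never negative.

### Bootstrap estimator

Resampling within the samples estimates $V$ by its value at the empirical distributions. In the submodel of Sect. 3.2, put $s_1^*=\bar\xi(1-\bar\xi)/m$ and $s_2^*=\bar\eta(1-\bar\eta)/n$. The bootstrap variance of $z'S$ is
$$s_1^*(\bar\eta-v)^2+s_2^*(\bar\xi-u)^2+s_1^*s_2^* .$$
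Hence $r_1=1-1/m$, $r_2=1-1/n$ and $r_3=r_1+r_2+r_1r_2$. For $m=n$, the bias factor is at least $3-1/n$. This triple counting is familiar from two-way arrays (Owen, 2007).

**Table 1.** Estimators of $\operatorname{Cov}(\hat p)$ in the models of Theorem 3.3.

| Estimator | Non-negative | Bias |
|---|---|---|
| $\hat V_N$ | if and only if $a\le3$ | unbiased |
| $\hat V_{DL}$ | always | factor at most 2, optimal for $a\ge4$ |
| Bootstrap | always | factor at least $3-1/n$ for $a\ge4$, $n_i=n$ |
| $\hat V_*$ | always | optimal factor for every $a$ |

## 5 An example

Consider four dose groups on a three-point scale, with $w_j=1/4$ and
$$X_{1k}=1,\qquad X_{2k}=1+\xi_k,\qquad X_{3\ell}=3-\eta_\ell,\qquad X_{4k}=3 .$$
These distributions are stochastically ordered. For any constants $u_0,v_0$, the product $(\bar\xi-u_0)(\bar\eta-v_0)$ is a linear combination of the $\hat p_i$ plus a constant (Sect. 7.2). Put $s_1=\bar\xi(1-\bar\xi)/(n_2-1)$ and $s_2=\bar\eta(1-\bar\eta)/(n_3-1)$. For this product the definitions give
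$$\hat V_{DL}=s_1(\bar\eta-v_0)^2+s_2(\bar\xi-u_0)^2,\qquad\hat\Gamma=s_1s_2 .\tag{5.1}$$

Taking $u_0=\bar\xi$ and $v_0=\bar\eta$ shows that the unbiased estimate of $\operatorname{Cov}(\hat p)$ has a negative eigenvalue as soon as samples 2 and 3 are both non-constant. For fixed $u,v$, this event has probability tending to one as $n_2,n_3\to\infty$. The smallest instance is
$$\{1,1\},\quad\{1,2\},\quad\{2,3\},\quad\{3,3\},$$
where the trend contrast $(-2,-1,1,2)$ receives the variance estimate $-1/256$.

The DeLong estimator has $r_1=r_2=1$ and $r_3=2$, so it gives equality in (3.2). For the single statistic $\hat\theta_{23}$ one finds $\Sigma/\Gamma=n_2u/(1-u)+n_3v/(1-v)$. Its factor 2 is therefore approached even in two samples, as $u,v\to0$.

## 6 Discussion

For the relative effects of two or three samples, the bias of the DeLong estimator can be removed while keeping all variance estimates non-negative. For four or more samples, its worst-case factor is unavoidable. The $2\times2$ design with pseudo-ranks shows the difference. Each main effect and the interaction has a non-negative unbiased variance estimator by Proposition 3.4. These three contrasts determine $\hat p$, so their joint covariance matrix has $\kappa=2$.

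The factor 2 is reached for linear combinations whose first-order variance vanishes. The direction of such a combination depends on the unknown distributions, and a positive semidefinite matrix cannot compensate for the error made in estimating it. The absolute bias of $\hat V_{DL}$ is only of order $\sum_{i<j}1/(n_in_j)$. Our results concern expectations and make no claim about mean squared errors or the levels of tests.

We have not determined $\kappa$ for two markers, or for contrast matrices of rank one or two with at least four different columns. For these cases only Proposition 3.4 and the bound $\kappa\le2$ are proved.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

Up to a term not depending on $k$, we have $Y_{ik}=-\sum_jb_{ij}\hat F_j(X_{ik})$. Let sample $i$ be one-sided and number its observations in increasing order. For $k<k'$ put
$$\Delta^j_{kk'}=\hat F_j(X_{ik'})-\hat F_j(X_{ik})\ge0.$$
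We use the identity $\sum_{k=1}^n(y_k-\bar y)^2=n^{-1}\sum_{k<k'}(y_k-y_{k'})^2$. Since the $b_{ij}$ have a common sign, the $i$-th term of (2.2) satisfies
$$\frac1{n_i^2(n_i-1)}\sum_{k<k'}\Big(\sum_jb_{ij}\Delta^j_{kk'}\Big)^2\ \ge\ \sum_{j\ne i}\frac{b_{ij}^2}{n_i^2(n_i-1)}\sum_{k<k'}(\Delta^j_{kk'})^2 .\tag{7.1}$$

For fixed $j,k,k'$ let $g_\ell=c(X_{ik},X_{j\ell})-c(X_{ik'},X_{j\ell})$. These numbers are non-negative and sum to $n_j\Delta^j_{kk'}$, so
$$\sum_{\ell<\ell'}(g_\ell-g_{\ell'})^2\le(n_j-1)\sum_\ell g_\ell^2\le(n_j-1)\,n_j^2(\Delta^j_{kk'})^2 .$$
Applying the same identity to the rows and to the columns gives
$$\hat\Gamma_{ij}=\frac{b_{ij}^2}{n_i^2(n_i-1)\,n_j^2(n_j-1)}\sum_{k<k'}\sum_{\ell<\ell'}(g_\ell-g_{\ell'})^2 .$$
Thus $\hat\Gamma_{ij}=\hat\Gamma_{ji}$ is at most the $j$-th term on the right of (7.1). Summing over all one-sided $i$ proves the lemma. ∎

### 7.2 Proof of Theorem 3.3

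**The cases with $\kappa=1$.** In case (R), $z'\hat p$ equals a constant plus $\sum_{i<j}b_{ij}\hat\theta_{ij}$, where
$$b_{ij}=w_iw_j\,(z_j/w_j-z_i/w_i).\tag{7.2}$$
Suppose that the numbers $z_i/w_i$ take at most three values, as they must if $a\le3$. Samples with the smallest or largest value are one-sided, and $b_{ij}=0$ between two samples with the middle value. Lemma 3.1 gives $z'\hat V_Nz\ge0$.

In case (P), a vertex of degree one is one-sided for every linear combination of $T$. So Lemma 3.1 applies to disjoint unions of stars.

**The cases with $\kappa=2$.** The upper bound is Lemma 2.1. For the lower bound, we generate the observations from the data $\mathcal D$ of Sect. 3.2 in such a way that $S=s_0+LT$ almost surely, with $s_0$ and $L$ not depending on $(u,v)$. If $\hat W$ is non-negative and satisfies (3.1), then $L\hat WL'$ is non-negative and satisfies (3.1) for $\operatorname{Cov}(S)$. Proposition 3.2 then gives $\lambda_2\ge2\lambda_1$.

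We use one of the following two sets of values. Both serve for the model of all distributions.

| Model | $x(\xi)$ | $y(\eta)$ | $t_1,t_2,t_3,t_4$ | $\alpha$ |
|---|---|---|---|---|
| three-point scale | $1+\xi$ | $3-\eta$ | $1,2,3,3$ | $1/2$ |
| continuous | $1+4\xi$ | $7-4\eta$ | $2,4,6,8$ | $1$ |

In the continuous model, independent uniform noise on $(0,1)$ is added to every value. This does not change comparisons between different integers. In both models,
$$\begin{gathered}c(x(\xi),y(\eta))=1-\alpha\xi\eta,\qquad c(x(\xi),t_2)=1-\alpha\xi,\qquad c(t_2,y(\eta))=1-\alpha\eta,\\ c(t_1,x(\xi))=1-\alpha+\alpha\xi,\qquad c(y(\eta),t_3)=1-\alpha+\alpha\eta,\\ c(t_1,y(\eta))=c(x(\xi),t_3)=c(x(\xi),t_4)=1 .\end{gathered}$$

*Case (R), $a\ge4$.* Give samples $1,2,3,4$ the values $t_1,x(\xi_k),y(\eta_\ell),t_3$, and all further samples the value $t_4$. Up to additive constants,
$$\hat p_1=-\alpha w_2\bar\xi,\qquad\hat p_4=\alpha w_3\bar\eta,\qquad\hat p_2=\alpha w_1\bar\xi+\alpha w_3\bar\xi\bar\eta .$$
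These linear equations can be solved for $S$.

*Case (P).* Take an edge $\{i,j\}$ whose endpoints both have degree at least two. Give sample $i$ the values $x(\xi_k)$, sample $j$ the values $y(\eta_\ell)$, and all others the value $t_2$. Up to replacing a statistic by one minus itself, a second edge at $i$, a second edge at $j$ and the edge $\{i,j\}$ yield
$$1-\alpha\bar\xi,\qquad1-\alpha\bar\eta,\qquad1-\alpha\bar\xi\bar\eta .\tag{7.3}$$

*Case (M), $d\ge3$.* Let the first three coordinates be $(x(\xi_k),t_2,x(\xi_k))$ in sample 1 and $(t_2,y(\eta_\ell),y(\eta_\ell))$ in sample 2. Give all further coordinates the value $t_2$. The first three components of $T$ are again (7.3). ∎

### 7.3 Proof of Proposition 3.4

We first recall the uniqueness argument of Halmos (1946). Let $\hat W$ be unbiased. After averaging over any randomization, it is a function of the data. Fix a data set and let each $F_i$ range over the distributions on the values in its $i$-th sample. Then $E(\hat W-\hat V_N)$ is a polynomial in the probabilities, homogeneous of degree $n_i$ in those of $F_i$. It vanishes on the product of the simplices, so all its coefficients vanish.

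Hence $\hat V_N$ is the average of $\hat W$ over the permutations within the samples. A non-negative unbiased estimator therefore exists if and only if $\hat V_N\ge0$ for all data.

**Statement 1.** Use the three-point values of Sect. 7.2, with observations $(x(\xi_k),x(1-\xi_k))$ and $(y(\eta_\ell),y(1-\eta_\ell))$. The two kernels are $1-\frac12\xi\eta$ and $1-\frac12(1-\xi)(1-\eta)$. For every $t$, the function
$$(\xi-t)(\eta-t)=(1-t)\xi\eta+t(1-\xi)(1-\eta)+t^2-t$$
is a linear combination of them plus a constant.

Take data with $\bar\xi=1/n_1$ and $\bar\eta=1/n_2$. In (5.1), now with sample sizes $n_1,n_2$, we have $s_i=n_i^{-2}$. The unbiased variance estimate of this combination is thus
$$\frac{(1-n_1t)^2+(1-n_2t)^2-1}{n_1^2n_2^2},$$
which is negative for $t=1/\max(n_1,n_2)$.

**Statement 2.** If $C$ has at most three different columns, every vector $z$ in its row space has at most three different entries, and the argument following (7.2) applies.

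Otherwise, some $z=C'y$ has four different entries, since $y$ only has to avoid finitely many hyperplanes. Renumber so that $z_1<z_2<z_3<z_4$. Then $b_{12},b_{23},b_{34}>0$. Fix $n_2=n_3=n\ge2$ with $b_{23}/n<\min(b_{12},b_{34})$, and take the following data.

* Sample 1 has a proportion $s$ of values 2, and all its other values are 0.
* Sample 2 has one value 5, and all its other values are 1.
* Sample 3 has one value 3, and all its other values are 7.
* Sample 4 has a proportion $t$ of values 6, and all its other values are 8.
* All further observations equal 9.

The terms of samples 2 and 3 in $z'\hat V_{DL}z$ are fixed multiples of $(b_{12}s-b_{23}/n)^2$ and $(b_{34}t-b_{23}/n)^2$. Those of samples 1 and 4 are $O(1/n_1)$ and $O(1/n_4)$, and the others vanish.

Let $n_1,n_4\to\infty$ with $s\to b_{23}/(nb_{12})$ and $t\to b_{23}/(nb_{34})$. Then $z'\hat V_{DL}z\to0$, whereas $z'\hat\Gamma z\ge z'\hat\Gamma_{23}z=b_{23}^2/n^4$. So $z'\hat V_Nz$ is eventually negative. ∎

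### 7.4 Proof of Theorem 3.5

**Preliminaries.** Let $\hat f$ be the vector of relative frequencies, $\delta=\hat f-f$ and $\Omega=\operatorname{Cov}(\hat f)$. The matrix $\Omega$ is block diagonal with blocks $\Omega_i=(\operatorname{diag}f_i-f_if_i')/n_i$ and is positive definite on $\Theta$. Its entries and their derivatives are $O(1/N)$.

We have $T=\theta(\hat f)$, where $\theta$ is a quadratic polynomial map that contains no product of two coordinates of the same sample. With its Jacobian $J=J(f)$, it follows that $\Sigma=J\Omega J'$. The $i$-th term of (2.2) is $n_i/(n_i-1)$ times the $i$-th term of $\Sigma(\hat f)$, so
$$\Sigma(\hat f)\le\hat V_{DL}\le2\,\Sigma(\hat f).\tag{7.4}$$

The matrices $\Gamma$ and $\hat\Gamma$ are diagonal. Since
$$c(1,2)-c(2,2)-c(1,3)+c(2,3)=\tfrac12\neq0,$$
the kernel $c$ is not additive on $\{1,\dots,q\}^2$. Thus $\hat\Gamma$ is positive definite if $\hat f\in\Theta$. For the same reason, on each compact subset of $\Theta$ we have $\Gamma\ge\gamma_0N^{-2}I$ for some $\gamma_0>0$.

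**The rank of $J$.** Identify a vector $z=(z_{ij})_{i<j}$ with a skew-symmetric $a\times a$ matrix $B_z$. Up to a constant, $z'\psi_i=-\sum_j(B_z)_{ij}F_j$. Let $\Phi$ be the $a\times(q-1)$ matrix with entries $F_j(x+1)-F_j(x)$. On $\Theta$ we then have
$$z'J=0\iff z'\Sigma z=0\iff B_z\Phi=0 .$$

If $a>q$, there are linearly independent vectors $\mu,\nu$ with $\mu'\Phi=\nu'\Phi=0$. Then $B_z=\mu\nu'-\nu\mu'$ is a non-zero solution. So $J$ has full row rank nowhere on $\Theta$.

Now let $a\le q$. The entries of row $j$ of $\Phi$ are the means of adjacent cell probabilities of $F_j$. This linear map from $\mathbb R^q$ to $\mathbb R^{q-1}$ is onto, and the positive probability vectors span $\mathbb R^q$. Hence some minor of $\Phi$ of order $a-1$ is a non-zero polynomial in $f$. For almost every $f$, the equation $B_z\Phi=0$ therefore forces $B_z$ to have rank at most one. A skew-symmetric matrix has even rank, so $z=0$ and $J$ has full row rank.

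**Statement 1.** Around such an $f$, choose a closed ball in $\Theta$ on which $\Sigma\ge\gamma_1I/N$ for some $\gamma_1>0$. We have $\hat\Gamma=O(N^{-2})$ uniformly in the data. By (7.4), for large $N$ we have $\hat V_*=\hat V_N$ whenever $\hat f$ lies in this ball.

For parameters in the concentric ball of half the radius, Hoeffding's (1963) inequality bounds the probability of the opposite event by $O(e^{-\gamma N})$. The claim follows from $0\le\hat V_*-\hat V_N\le\hat\Gamma$ and $V\ge\gamma_1I/N$.

**Statement 2.** If $\hat f\in\Theta$, choose $z\ne0$ with $z'J(\hat f)=0$. By (7.4), $z'\hat V_Nz=-z'\hat\Gamma z<0$. This proves the last assertion.

For the lower bound we integrate by parts, as in the proof of the van Trees inequality (Gill and Levit, 1995). The points of $U$ at which the rank of $J$ is largest form an open set. On this set the orthogonal projection onto the null space of $J'$ is smooth. Applying it to a suitable fixed vector and multiplying by a bump function gives a smooth vector field $\zeta\not\equiv0$ with compact support in $U$ and
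$$\zeta'J\equiv0 .\tag{7.5}$$
This field does not depend on the sample sizes.

Let $\hat W$ be non-negative, and suppose that $M=E(\hat W)$ satisfies $V\le M\le\lambda V$ on $U$. We may assume $\lambda\le2$. Then $M$ is a polynomial in $f$ and $M=O(1/N)$ on $U$. None of the implied constants below depends on $\hat W$. Write $\zeta_r=\partial_r\zeta$, let $Z$ be the matrix with columns $\zeta_r$, and put
$$A=\sum_{r,s}\Omega_{rs}\,\zeta_r'M\zeta_s=\operatorname{tr}(MZ\Omega Z').$$

*Step 1: $A\ge2\zeta'V\zeta$.* Let $H$ be the linear combination of the Hessians of the components of $\theta$ with coefficients $\zeta(f)$. Its diagonal blocks vanish, and differentiating (7.5) gives $Z'J=-H$. By (7.5),
$$\zeta'\big(T-\theta(f)\big)=\tfrac12\delta'H\delta .$$
This is a sum of uncorrelated bilinear forms, one for each pair of samples. In terms of the blocks $H_{ij}$,
$$\zeta'V\zeta=\sum_{i<j}\operatorname{tr}(H_{ij}\Omega_jH_{ji}\Omega_i)=\tfrac12\operatorname{tr}(H\Omega H\Omega).$$
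Since $M\ge V\ge J\Omega J'$, we get
$$A\ge\operatorname{tr}(Z'J\Omega J'Z\Omega)=\operatorname{tr}(H\Omega H\Omega)=2\zeta'V\zeta .$$

*Step 2: $\int\zeta'M\zeta\,df\ge\int A\,df-O(N^{-3})$.* Put $D_r=\sum_s\Omega_{rs}\partial_s$. The multinomial score is $\Omega^{-1}\delta$. Differentiating $M$ once and twice therefore gives
$$E(\delta_r\hat W)=D_rM,\qquad E(\delta_r\delta_s\hat W)=D_sD_rM+\Omega_{rs}M .$$
Define
$$\beta=\sum_{r,s}\partial_s(\Omega_{rs}\zeta_r),\qquad y=\zeta+\beta+\sum_r\delta_r\zeta_r .$$
The field $\beta$ and its derivatives are $O(1/N)$. Non-negativity of $\hat W$ implies
$$0\le E(y'\hat Wy)=(\zeta+\beta)'M(\zeta+\beta)+2\sum_r(\zeta+\beta)'(D_rM)\zeta_r+\sum_{r,s}\zeta_r'(D_sD_rM)\zeta_s+A .$$

Integrate over $f$. There are no boundary terms because $\zeta$ has compact support. One integration by parts gives
$$\int\sum_r(\zeta+\beta)'(D_rM)\zeta_r\,df=-\int\Big[A+(\zeta+\beta)'M\beta+\sum_{r,s}\Omega_{rs}(\partial_s\beta)'M\zeta_r\Big]df,$$
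where the last sum is $O(N^{-3})$. In the term with $D_sD_rM$, two integrations by parts remove both derivatives from $M$. Each resulting term contains $M$ and two factors of order $1/N$, so this integral is also $O(N^{-3})$. Altogether,
$$0\le\int\big[\zeta'M\zeta-\beta'M\beta-A\big]df+O(N^{-3}),$$
and $\beta'M\beta\ge0$ completes the step.

The two steps give
$$\lambda\int\zeta'V\zeta\,df\ \ge\ 2\int\zeta'V\zeta\,df-O(N^{-3}).$$
On the support of $\zeta$ we have $V\ge\Gamma\ge\gamma_0N^{-2}I$. Hence $\lambda\ge2-K/N$. ∎
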